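# Sharp and Faster Convergence for Differentially Private Contrastive Learning with Group-level Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) contrastive learning must limit the influence of a record that appears in the loss of every other record. Bounding Group-level Contribution (BGC), due to Li et al., does so by computing and clipping the InfoNCE gradient in disjoint groups of expected size $S$. Its convergence theorem leaves a residual gradient of order $e^{2/\tau}/\sqrt S$ at temperature $\tau$.

We determine the worst-case convergence rate of BGC up to constants. Under the same assumptions the residual is of order $(e^{2/\tau}/S)^{3/4}$, and a lower bound for every learning rate matches all terms of our bound. We then modify the group loss by Race-based Negative Selection (RNS), which lowers the residual to order $\exp(-Se^{-2/\tau})$ with unchanged privacy accounting.

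On $N$ records, the guarantee improves from $N^{-1/3}$ to $N^{-3/8}$ for BGC and to $\widetilde O(N^{-1/2})$ for RNS. It becomes $\widetilde O(N^{-2/3})$ when the similarities are smooth. The temperature factor in the sample size falls from $e^{4/\tau}$ to $e^{2/\tau}$, which is optimal among all DP algorithms.

## 1. Introduction

Contrastive learning trains an encoder to tell the positive partner of each input apart from the other records [1]. Differential privacy [2] limits what such an encoder reveals about its training set. The usual tool, DP-SGD [3], needs each record to enter only one term of the loss, whereas InfoNCE places every record in every denominator.

Three designs address this difficulty. DP-CLIP [4] clips the gradient of the whole batch. Logit-DP [5] clips the gradient of each pairwise similarity and pays a sensitivity proportional to $\kappa=e^{2/\tau}$. BGC, the core of the DP-GCL framework of Li et al. [6], splits the batch into groups and clips one gradient per group. Their convergence theorem [6, Theorem 3.3] bounds the average gradient norm $\mathcal R_T$ of the full InfoNCE objective by

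$$\mathcal R_T\le\beta+O\big(a\kappa/\sqrt S\big).\tag{1}$$

Here $a$ bounds the gradient of one loss term, and $\beta$ accounts for the number of iterations and the privacy noise. At a fixed privacy budget, $\beta$ grows linearly in $S$, so a slowly decaying residual is costly. Li et al. note that (1) does not use cancellation between groups.

We quantify this cancellation and then remove nearly all of the remaining bias. Our bounds replace $\kappa$ by a parameter $\chi\le\kappa$, the largest softmax weight relative to the uniform weight. Table 1 compares the resulting rates.

**Table 1.** Order of $\mathcal R_T/a$ under $(\epsilon,\delta)$-DP, without logarithmic factors. The quantity $\Gamma\propto\sqrt d/(N\epsilon)$ is defined in Section 4, and $d$ is the number of parameters.

| Method | Rate | Remark |
|---|---|---|
| BGC, analysis of [6] | $(\kappa^2\Gamma)^{1/3}$ | (1) at the best $S$ |
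| Logit-DP [5] | $(\kappa\Gamma)^{1/2}$ | its sensitivity bound with standard noisy gradient descent |
| BGC, Theorem 3.1 | $(\chi\Gamma)^{3/8}$ | sharp by Theorem 3.2 |
| RNS, Theorem 3.4 | $(\chi\Gamma)^{1/2}$ | same assumptions on the objective as [6] |
| RNS, Theorem 3.5 | $(\chi\Gamma)^{2/3}$ | smooth similarities |
| Any DP algorithm, Theorem 4.2 | at least $\min\{1,\chi\Gamma\}$ | lower bound |

**Contributions.**

- We prove a sharper convergence theorem for unmodified BGC and a lower bound that matches each of its three terms.
- We give a group loss whose residual is exponentially small in $S/\chi$. It adapts race-based sampling [7, 8, 9] to Poisson-sampled groups and keeps the sensitivity of BGC.
- We show that its gradient, averaged over the race, is Lipschitz with a constant independent of $\kappa$. Private variance reduction [10, 11, 12] then gives the exponent $2/3$ for the full InfoNCE objective.
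- We prove that every DP algorithm needs $\Omega(\chi\sqrt d/\epsilon)$ records, so the linear dependence of our sample sizes on $\chi$ is optimal.

## 2. Background

### 2.1. Differential Privacy

An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in O]+\delta$ for all events $O$ and all datasets that differ by adding or removing one record.

We also use Rényi DP (RDP) [13]. Gaussian noise whose standard deviation is $\sigma$ times the $\ell_2$ sensitivity gives $(\alpha,\alpha/(2\sigma^2))$-RDP. These guarantees add under composition, and $(\alpha,r)$-RDP implies $\big(r+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP.

### 2.2. DP Contrastive Learning

The dataset consists of $N$ pairs $(x_i,x_i^+)$. Let $s_{ij}(\theta)\in[-1,1]$ be the cosine similarity of the embeddings of $x_i$ and $x_j^+$, where $\theta\in\mathbb R^d$. Define

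$$P_{ij}=\frac{e^{s_{ij}/\tau}}{\sum_{l=1}^Ne^{s_{il}/\tau}},\qquad F=-\frac1N\sum_i\log P_{ii},\qquad \mathcal R_T=\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|.$$

We work under the following conditions.

- **(A1)** $F$ is $L$-smooth and $F(\theta_0)-\inf F\le F_0$.
- **(A2)** $\|\nabla s_{ij}\|\le G$ for all $i,j$ at every iterate.
- **(A3)** $NP_{ij}\le\chi$ for all $i,j$ at every iterate, where $1\le\chi\le\kappa$.

The first two are the assumptions of [6]. The third always holds with $\chi=\kappa$, so it is no restriction.

Put $a=2G/\tau$ and $v_{ij}=(\nabla s_{ij}-\nabla s_{ii})/\tau$. Then

$$\nabla F=\frac1N\sum_{i,j}P_{ij}v_{ij},\qquad\|v_{ij}\|\le a,\qquad\|v_{ij}-v_{il}\|\le a.\tag{2}$$

**Group-level clipping.** Each iteration samples every record with probability $q$ and sends each sampled record to one of $K$ groups uniformly at random. A given group therefore contains each record independently with probability $p=q/K$, and its expected size is $S=pN$. Group $k$ produces a vector $u_k$ of norm at most $C$, and

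$$\widetilde g=\frac1K\Big(\sum_{k=1}^Ku_k+\xi\Big),\qquad\xi\sim\mathcal N(0,4C^2\sigma^2\mathbb I_d),\qquad\theta_{t+1}=\theta_t-\lambda\widetilde g.\tag{3}$$

BGC clips the gradient of

$$\mathcal L_k=-\sum_{i\in\mathcal G_k}\log\frac{e^{s_{ii}/\tau}}{\sum_{j\in\mathcal G_k}e^{s_{ij}/\tau}}.$$

Bound (1) assumes that every nonzero group gradient is clipped. This means $u_k=C\,\mathsf n(\nabla\mathcal L_k)$, where $\mathsf n(x)=x/\|x\|$ and $\mathsf n(0)=0$. Throughout, BGC refers to this update. We write

$$V=1+\frac{4\sigma^2d}{K^2},\qquad\beta=\sqrt{\frac{2LF_0V}T},\qquad\lambda_\star=\frac1C\sqrt{\frac{2F_0}{LVT}},\qquad\rho=\frac\chi S.$$

### 2.3. Threat Model

The curator is trusted. The adversary may see every noisy update, but not the sampling, the grouping or other internal randomness. Hyper-parameters are public and fixed before training.

## 3. Methodology

We first analyze BGC as it stands, then change its group loss, and finally account for privacy.

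### 3.1. Motivation

Two effects separate the mean of $u_k$ from a multiple of $\nabla F$.

**C.1: Normalization bias.** Normalized gradients track a median of the group gradient rather than its mean. Bound (1) charges the entire fluctuation of a group to this difference. Most of the fluctuation is nearly symmetric and should cancel, but proving this requires a normal approximation that does not degrade with $d$.

**C.2: Denominator bias.** The softmax of a group is a biased estimate of the full softmax. Averaging over groups does not reduce this bias. Any correction must use only the records of the group and must stay bounded, since otherwise it would raise the sensitivity.

### 3.2. Sharp Convergence of BGC

**Theorem 3.1 (Upper bound).** *Under (A1)–(A3), BGC with learning rate $\lambda_\star$ satisfies*

$$\mathcal R_T\le2\beta+3\sqrt{a\beta}\,\rho^{1/4}+47a\rho^{3/4}.$$

For $\rho\le1$ the right side is $O(\beta+a\sqrt\rho)$, and $\mathcal R_T\le a$ always holds. The theorem therefore implies (1) up to constants. Its residual is smaller in both $S$ and $\kappa$.

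The proof in Appendix A.1 addresses C.1. It writes the group gradient as a sum of independent vectors plus a remainder whose size does not grow with $S$. A random projection then reduces the normal approximation to one dimension.

**Theorem 3.2 (Matching lower bound).** *There are absolute constants $c,S_0>0$ with the following property. Let $L=a^2$, $F_0=1$, $d\ge4$, $5\le\chi\le\kappa$, $S_0\le S\le N/20$ and $K\le2\sigma\sqrt d$. For every $T\ge1$ and $\lambda>0$, there are encoders and a dataset of size $N$ that satisfy (A1)–(A3) and on which BGC has*

$$\mathcal R_T\ge c\min\big\{a,\ \beta+\sqrt{a\beta}\,\rho^{1/4}+a\rho^{3/4}\big\}.$$

The condition on $K$ is the noise-dominated range considered in [6]. The proof is in Appendix A.2.

**Why the Exponent Is 3/4.** Take $a=1$. Where the group gradient is skewed, BGC can climb a slope of order $\rho$ at full speed. Where it is noisy, BGC descends a slope $g$ only at speed $g/\sqrt\rho$. Per unit of height, these phases take times $1/\rho$ and $\sqrt\rho/g^2$. The two are equal at $g=\rho^{3/4}$, and a periodic objective can alternate between them forever.

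### 3.3. Race-based Negative Selection (RNS)

By Theorem 3.2, further progress requires a change to the algorithm. To address C.2, give each record $j$ an independent standard exponential clock $E_j$. The minimizer of $E_je^{-s_{ij}/\tau}$ is an exact sample from the full softmax. A Poisson-sampled group has the same law as the set of records whose clocks fall below a fixed threshold, and the winner of the race almost always has a small clock.

We therefore give the members of a group clocks conditioned to be small. With independent $U_{ij}\sim\mathrm{Unif}(0,1)$, set

$$E_{ii}=-\log(1-U_{ii}),\qquad E_{ij}=-\log(1-pU_{ij})\quad(j\ne i),$$

$$\mathcal L_k^{\rm race}=\sum_{i\in\mathcal G_k}\max_{j\in\mathcal G_k}\Big\{\frac{s_{ij}-s_{ii}}\tau-\log E_{ij}\Big\}.\tag{4}$$

The maximizer $J_i$ is almost surely unique, so the gradient of (4) is $X_k=\sum_{i\in\mathcal G_k}v_{iJ_i}$. The loss uses the same similarities as BGC and does not depend on $N$ or $\chi$.

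**Theorem 3.3 (Bias of RNS).** *At every point where the bounds in (A2) and (A3) hold,*

$$\Big\|\frac{\mathbb EX_k}S-\nabla F\Big\|\le\frac aN\sum_{i\ne j}P_{ij}\,e^{-S/(NP_{ij})}\le ae^{-S/\chi}.$$

Since $\|X_k\|\le a|\mathcal G_k|$, the clipping threshold $3aS$ is exceeded with exponentially small probability. This threshold also avoids C.1.

> **Algorithm 1: Group-level clipping with RNS.** Set $C=3aS$. For $t=0,\dots,T-1$:
> 1. Draw a Poisson batch and assign its records to $K$ groups.
> 2. Draw fresh clocks in each group and compute the gradient $X_k$ of (4).
> 3. Set $u_k=\operatorname{Clip}_C(X_k)$ and apply (3) with $\lambda=\lambda_\star$.

**Theorem 3.4 (Convergence of RNS).** *Under (A1)–(A3) and $S\ge1$, Algorithm 1 satisfies*

$$\mathcal R_T\le\sqrt{3a\beta}+2ae^{-S/\chi}.$$

A residual of $a/A$ thus needs groups of size $O(\chi\log A)$, whereas (1) asks for order $\kappa^2A^2$.

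**Variance Reduction.** Let $\bar X_k(\theta)=\mathbb E[X_k(\theta)\mid\mathcal G_k]$ be the average over the clocks. Its weights $\Pr[J_i=j\mid\mathcal G_k]$ are one-dimensional integrals. We use it in the recursive estimator of [10]. Starting from $y_{-1}=0$ and $\theta_{-1}=\theta_0$, compute $\widetilde g$ as in (3) from

$$u_k=\operatorname{Clip}_C\big(\bar X_k(\theta_t)-(1-\gamma)\bar X_k(\theta_{t-1})\big),$$

and update

$$y_t=(1-\gamma)y_{t-1}+\widetilde g/S,\qquad\theta_{t+1}=\theta_t-\lambda\,\mathsf n(y_t).\tag{5}$$

**Theorem 3.5 (Smooth similarities).** *Suppose that each $s_{ij}$ is $G$-Lipschitz and $G_2$-smooth on $\mathbb R^d$. Then $F$ is $L$-smooth with $L=a^2+2G_2/\tau$. Assume (A3), $S\ge1$ and $F_0\ge\max\{1,F(\theta_0)-\inf F\}$. With $\gamma=\min\{1,(\beta/a)^{4/3}/V\}$, $\lambda=\gamma a/L$ and $C=6\gamma aS$, update (5) satisfies*

$$\mathcal R_T\le14a^{1/3}\beta^{2/3}+6ae^{-S/\chi}.$$

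Theorems 3.3–3.5 are proved in Appendix A.3.

### 3.4. Privacy Analysis

Let $\varepsilon_{\rm SGM}(\alpha;q,\sigma)$ be the larger of the two order-$\alpha$ Rényi divergences between $\mathcal N(0,\sigma^2)$ and $(1-q)\mathcal N(0,\sigma^2)+q\mathcal N(1,\sigma^2)$.

**Theorem 3.6.** *Algorithm 1 and update (5) satisfy $(\alpha,T\varepsilon_{\rm SGM}(\alpha;q,\sigma))$-RDP for every $\alpha>1$, whether or not (A1)–(A3) hold.*

This is the guarantee of BGC [6, Theorem 3.5], and the argument of Li et al. carries over. We recall it in Appendix A.4. A wrong guess of $G$ or $\chi$ can harm utility but not privacy.

## 4. Results Analysis

### 4.1. Rates at a Fixed Privacy Budget

Define

$$\Gamma=\frac{\sqrt{LF_0\,d\log(1/\delta)}}{aN\epsilon}.$$

**Corollary 4.1.** *Let $\epsilon\le\log(1/\delta)$ and $1/N\le\Gamma\le1/(e\chi)$, and write $z=\chi\Gamma$. With suitable $q,\sigma,K,T$, the methods of Theorems 3.1, 3.4 and 3.5 are $(\epsilon,\delta)$-DP. Under the assumptions of those theorems, they achieve, respectively,*

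$$\mathcal R_T=O\big(az^{3/8}\big),\qquad\mathcal R_T=O\big(a(z\log\tfrac1z)^{1/2}\big),\qquad\mathcal R_T=O\big(a(z\log\tfrac1z)^{2/3}\big).$$

For comparison, optimizing (1) at the same privacy budget gives $a(\kappa^2\Gamma)^{1/3}$.

### 4.2. Optimal Dependence on the Temperature

**Theorem 4.2.** *Let $d\ge225$, $\epsilon\le1/2$, $\delta\le\epsilon/(3\sqrt d)$ and $5\le\chi\le\min\{\kappa,N\}$. There are encoders such that every $(\epsilon,\delta)$-DP algorithm has, on some dataset of size $N$, an output $\hat\theta$ with*

$$\mathbb E\|\nabla F(\hat\theta)\|\ge c\,a\min\Big\{1,\frac{\chi\sqrt d}{N\epsilon}\Big\},$$

*where $c>0$ is absolute. The instance satisfies (A1)–(A3) with $L=a^2$ and $F_0=1$, and its similarities are $(\tau a^2/2)$-smooth.*

At this scale of $L$ and $F_0$, reducing the gradient norm to a small constant fraction of $a$ therefore takes $\Theta(\chi\sqrt d/\epsilon)$ records, up to a factor $\sqrt{\log(1/\delta)}$. Both results are proved in Appendix A.4.

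## 5. Discussion and Limitations

**Remaining gap.** Theorem 3.2 is specific to BGC. For arbitrary algorithms, Theorem 4.2 settles the dependence on $\chi$, $d$ and $\epsilon$ at constant accuracy. We do not prove that the exponents $1/2$ and $2/3$ are optimal.

**Comparison with Logit-DP.** When $\chi=\kappa$ and only $F$ is smooth, RNS matches the rate implied by [5] up to a logarithm and does not beat it. It improves on that rate when $\chi$ is much smaller than $\kappa$, and in the exponent when the similarities are smooth. Algorithm 1 also needs only one gradient per group, whereas Logit-DP clips one per pair.

**Scope.** We do not analyze adaptive optimizers or the intra-group augmentation of [6]. Our constants are not optimized, and we report no experiments.

## 6. Related Work

### 6.1. Private Contrastive and Nonconvex Learning

The grouping scheme, its privacy proof and the descent step in Lemma A.1 come from Li et al. [6]. For decomposable smooth losses, the exponent $2/3$ is due to Arora et al. [11] and Tran and Cutkosky [12]. Xu et al. [14] obtain it for distributionally robust objectives, including a single log-partition function. InfoNCE has one such function for each record.

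### 6.2. Softmax Bias

Yuan et al. [15] remove the mini-batch residual without privacy by storing a running statistic for each record. RNS keeps no such state. Exponential races appear in the work of Maddison [7] and of Li and El Gamal [8]. The closest sampler is the Uniform Race of Shin et al. [9], whose error decays exponentially for bounded weights. Cardoso et al. [16] reduce the bias of self-normalized weights by iterated resampling. Theorem 3.3 is a Poisson-sampled version of the race idea, and we do not claim that idea as ours.

### 6.3. Normalized Gradients and Medians

Using normal approximation to control the bias of a median of means goes back at least to Minsker [17]. Minsker and Strawn [18] give dimension-free bias bounds for the geometric median under density assumptions. Lemma A.2 needs no density and allows a dependent remainder, as the InfoNCE gradient requires.

## 7. Conclusion

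The worst-case residual of BGC is of order $(\chi/S)^{3/4}$. Choosing negatives by a truncated race makes it exponentially small at the same privacy cost. Up to logarithms, private contrastive learning on $N$ records then attains the rates of DP-SGD and of private variance reduction on $N/\chi$ records, and this loss of a factor $\chi$ is unavoidable.

## Appendix A. Proofs

We use two normal approximations. Let $\zeta_j$ be independent centered real variables with total variance $\nu^2>0$, and let $M_3=\sum_j\mathbb E|\zeta_j|^3$. The Wasserstein-1 distance between $\sum_j\zeta_j$ and $\mathcal N(0,\nu^2)$ is at most $M_3/\nu^2$ [19]. By the Berry–Esseen theorem, their Kolmogorov distance is at most $M_3/\nu^3$.

### A.1. Upper Bound for BGC

**Lemma A.1.** *Assume (A1), and suppose that the $u_k$ are identically distributed given $\theta_t$. Then (3) with $\lambda=\lambda_\star$ satisfies $\frac1T\sum_{t<T}\mathbb E\langle\nabla F(\theta_t),u_1\rangle\le C\beta$.*

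*Proof.* Given $\theta_t$, we have $\mathbb E\widetilde g=\mathbb Eu_1$ and $\mathbb E\|\widetilde g\|^2\le C^2V$. Summing the smoothness inequality over $t$ bounds the left side by $F_0/(\lambda T)+L\lambda C^2V/2$. This equals $C\beta$ at $\lambda_\star$. ∎

**Lemma A.2.** *Let $\zeta_j\in\mathbb R^d$ be independent and centered, with $\|\zeta_j\|\le b$ and $\sum_j\mathbb E\|\zeta_j\|^2\le\nu^2$, where $\nu>0$. Let $m$ be fixed, let $R$ be any random vector, and put $X=m+\sum_j\zeta_j+R$. Then*

$$\mathbb E\langle m,\mathsf n(X)\rangle\ge\frac2\pi\,\frac{\|m\|^2}{\|m\|+2\nu}-\sqrt{6\pi}\,b-2\mathbb E\|R\|.$$

*Proof.* Write $W=\sum_j\zeta_j$. Since $\mathsf n(X)$ is a subgradient of the norm at $X$,

$$\langle m,\mathsf n(X)\rangle\ge\|X\|-\|X-m\|\ge\|W+m\|-\|W\|-2\|R\|.$$

If $W=0$ almost surely, the claim follows. Otherwise let $g\sim\mathcal N(0,\mathbb I_d)$ be independent of the $\zeta_j$, so that $\|x\|=\sqrt{\pi/2}\,\mathbb E_g|\langle g,x\rangle|$. Set

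$$m_g=\langle g,m\rangle,\qquad\nu_g^2=\sum_j\mathbb E_\zeta\langle g,\zeta_j\rangle^2,\qquad b_g=\nu_g^{-2}\sum_j\mathbb E_\zeta|\langle g,\zeta_j\rangle|^3.$$

Here $\nu_g>0$ almost surely.

We first bound $b_g$. Reweighting the law of $g$ by $e^{-t\nu_g^2}$, for $t\ge0$, gives a centered Gaussian with covariance at most $\mathbb I_d$. Hence, for every $x$,

$$\mathbb E_g\big[\langle g,x\rangle^4e^{-t\nu_g^2}\big]\le3\|x\|^2\,\mathbb E_g\big[\langle g,x\rangle^2e^{-t\nu_g^2}\big].$$

By Cauchy–Schwarz and $\nu_g^{-2}=\int_0^\infty e^{-t\nu_g^2}dt$,

$$\mathbb E_gb_g^2\le\mathbb E_g\frac{\sum_j\mathbb E_\zeta\langle g,\zeta_j\rangle^4}{\nu_g^2}\le3b^2\int_0^\infty\mathbb E_g\big[\nu_g^2e^{-t\nu_g^2}\big]dt=3b^2.$$

Next, a standard normal $Z$ satisfies $\sqrt{\pi/2}\,\mathbb E|Z+y|\ge\sqrt{1+y^2}$. Both sides are even and agree at zero. For $y\ge0$, the derivative of their difference is

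$$D(y)=\int_0^ye^{-t^2/2}dt-\frac y{\sqrt{1+y^2}}.$$

We have $D(0)=0$ and $D(\infty)>0$. The sign of $D'$ is that of $3\log(1+y^2)-y^2$, which changes once, from positive to negative. Thus $D\ge0$.

Apply the Wasserstein bound, given $g$, to the functions $|\cdot+m_g|$ and $|\cdot|$. We obtain

$$\mathbb E\|W+m\|-\mathbb E\|W\|\ge\mathbb E_g\Big[\sqrt{\nu_g^2+m_g^2}-\nu_g\Big]-\sqrt{6\pi}\,b.$$

The bracket is at least $m_g^2/(|m_g|+2\nu_g)$. By Cauchy–Schwarz, its expectation is at least $(\mathbb E|m_g|)^2/(\|m\|+2\nu)$. Finally, $(\mathbb E|m_g|)^2=2\|m\|^2/\pi$. ∎

**Proof of Theorem 3.1.** Since $\mathcal R_T\le a$, we may assume $\chi\le S$. Fix an iterate and let $I_j$ indicate that $j\in\mathcal G_1$. Define

$$g_i=\sum_jP_{ij}v_{ij},\qquad e_{ij}=v_{ij}-g_i,\qquad r_{ij}=NP_{ij},$$

$$A_i=\sum_jI_jr_{ij}e_{ij},\qquad Z_i=\sum_jI_jr_{ij}.$$

By (2), $\|g_i\|\le a$ and $\|e_{ij}\|\le a$. Also $\sum_jr_{ij}e_{ij}=0$ and $\sum_jr_{ij}^2\le\chi N$. The group gradient is

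$$\nabla\mathcal L_1=\sum_{i\in\mathcal G_1}\Big(g_i+\frac{A_i}{Z_i}\Big)=\sum_jI_jy_j+R_1+R_2,$$

where

$$y_j=g_j+\sum_iP_{ij}e_{ij},\qquad R_1=\sum_{i\in\mathcal G_1}\Big(\frac1{Z_i}-\frac1S\Big)A_i,\qquad R_2=\frac1S\sum_i(I_i-p)A_i.$$

*Linear part.* We have $\sum_jy_j=N\nabla F$ and $\|y_j\|\le a(1+\sum_iP_{ij})$. Hence $\|y_j\|\le2a\chi$ and $\sum_j\|y_j\|\le2aN$. The linear part equals $S\nabla F+\sum_j\zeta_j$ with $\zeta_j=(I_j-p)y_j$. These vectors satisfy the conditions of Lemma A.2 with $b=2a\chi$ and $\nu=2a\sqrt{\chi S}$.

*First remainder.* For $i\in\mathcal G_1$ we have $\|A_i/Z_i\|\le a$ and $SA_i/Z_i=A_i+(S-Z_i)A_i/Z_i$. The $i$-th term of $R_1$ therefore has norm at most

$$S^{-2}\big(\|A_i\|+a|Z_i-S|\big)|Z_i-S|.$$

Write $Z_i-S=\sum_j(I_j-p)r_{ij}$ and $A_i=\sum_j(I_j-p)r_{ij}e_{ij}$. Given $I_i=1$, their second moments are at most $\chi^2+\chi S\le2\chi S$ and $2a^2\chi S$, respectively. Cauchy–Schwarz gives $\mathbb E\|R_1\|\le Np\cdot4a\chi/S=4a\chi$.

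*Second remainder.* We have $R_2=S^{-1}\sum_{i,j}(I_i-p)(I_j-p)r_{ij}e_{ij}$. The diagonal has expected norm at most $a\chi$. Terms from distinct unordered pairs are uncorrelated, so the rest has second moment at most $2a^2p^2S^{-2}\sum_{i,j}r_{ij}^2\le2a^2\chi$. Altogether, $\mathbb E\|R_1+R_2\|\le(5+\sqrt2)a\chi$.

*Conclusion.* Apply Lemma A.2 with $m=S\nabla F$ and divide by $S$:

$$\mathbb E\langle\nabla F,\mathsf n(\nabla\mathcal L_1)\rangle\ge\frac2\pi\,\frac{\|\nabla F\|^2}{\|\nabla F\|+4a\sqrt\rho}-22a\rho.$$

The fraction is convex in $\|\nabla F\|$. Lemma A.1 and Jensen's inequality give

$$\frac{\mathcal R_T^2}{\mathcal R_T+4a\sqrt\rho}\le x:=\frac\pi2(\beta+22a\rho).$$

Thus $\mathcal R_T\le x+2\sqrt{ax}\,\rho^{1/4}$. The claim follows from $x\le2\beta+35a\rho$, from $2\sqrt{ax}\le3\sqrt{a\beta}+12a\sqrt\rho$, and from $\rho\le1$. ∎

### A.2. Lower Bound for BGC

For both lower bounds we rescale $\theta$ so that $a=2$, that is, $G=\tau$, and we take $\theta_0=0$. The instances contain a few *hubs*, which are records that act as hard negatives for all remaining records.

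**Lemma A.3.** *Let $5\le\chi\le\kappa$ and $n\le N/\chi$. Let $f_1,\dots,f_n:\mathbb R^d\to[-1,1]$ be $C^1$ and 1-Lipschitz, and suppose that $\Phi=\frac\chi N\sum_jf_j$ is 1-smooth. There is an instance with $n$ hubs and $N-n$ plain records such that:*

1. *(A1)–(A3) hold everywhere, with $a=2$, $L=4$ and $F_0=1$;*
2. *$\|\nabla F\|\ge\|\nabla\Phi\|/10$;*
3. *the gradient of a group is zero if the group has no plain record, and is otherwise a positive multiple of $Y=\sum_{\text{hubs }j\in\mathcal G}\nabla f_j$.*

*Proof.* Put $w_j=\chi(2+f_j)/4\in(1,\kappa)$ and $c_j=\tau\log w_j-1\in(-1,1)$. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be orthonormal. Embed each plain record as $(\mathbf e_1,-\mathbf e_1)$, and hub $j$ as

$$\Big(\mathbf e_3,\ c_j\mathbf e_1+\sqrt{1-c_j^2}\,\mathbf e_2\Big).$$

All similarities of a hub anchor are zero. Therefore

$$F=\frac{N-n}N\log W+\text{const},\qquad W=N-n+\sum_jw_j\in[N,2N].$$

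We have $\|\nabla c_j\|\le\tau$ and $NP_{ij}\le\chi$, and the range of $F$ has length at most $\log2$. Moreover, $\nabla F=\vartheta\nabla\Phi$ with $\vartheta=(N-n)/(4W)\in[1/10,1/4]$. Since $\|\nabla\Phi\|\le1$ and $\|\nabla\vartheta\|\le1/16$, the function $F$ is 4-smooth.

A group with $M_0\ge1$ plain records has loss $M_0\log(M_0+\sum_{j\in\mathcal G}w_j)$ plus a constant. A group with none has constant loss. This proves the last claim. ∎

**Proof of Theorem 3.2.** Let $\rho_0$ be a small absolute constant and put $S_0=5/\rho_0$. We may assume $\rho\le\rho_0$. Otherwise we replace $\chi$ by $\rho_0S\ge5$, and the resulting instance has $\mathcal R_T=\Omega(a)$.

Set

$$k=\lfloor1/\rho\rfloor,\qquad k_0=\lfloor1/(20p)\rfloor,\qquad n_0=kk_0,\qquad\Lambda=pn_0.$$

Then $k/40\le\Lambda\le k/20$ and $\chi n_0/N=\rho\Lambda\in[1/80,1/20]$. We use at most $9n_0\le N/\chi$ hubs.

For a 1-Lipschitz $C^1$ function $\phi$ of one coordinate, a *noise family* consists of $n_0$ hubs for each of the four functions $\pm\cos\phi$ and $\pm\sin\phi$. It contributes nothing to $\Phi$, and its contribution $Z$ to $Y$ is symmetric. Where $\phi'=1$, the variable $Z$ is a sum of independent centered terms bounded by one, with variance $2\Lambda(1-p)\ge\Lambda$. Berry–Esseen then gives

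$$\Pr[|Z|\le z]\le(z+2)/\sqrt\Lambda.\tag{6}$$

Put $\eta=\lambda C$, $V_0=V-1\ge1$ and $h=\max\{1/(\eta T),\eta V_0\}$. Then $\beta\le4\sqrt{V_0/T}\le4h$. We distinguish two cases.

*Case 1: $h\ge\rho$.* Let

$$A=\min\big\{1,\max\{h/4,\sqrt h\,\rho^{1/4}/2\}\big\}.$$

Since $h\ge\max\{\beta/4,\rho\}$, it suffices to prove $\mathcal R_T=\Omega(A)$.

Take $\omega=A$ if $h=1/(\eta T)$, and $\omega=1/A$ otherwise. With $d'=d-2$, use $n_0$ hubs with

$$f(\theta)=\frac A{\omega d'}\sum_{l\le d'}\sin\big(\omega\sqrt{d'}\,\theta_l+\pi/4\big).$$

Add one noise family in each of the last two coordinates, with $\phi$ the identity. The function $f$ is bounded by $A/\omega\le1$, is $A$-Lipschitz, and has smoothness $A\omega\le1$. So Lemma A.3 applies.

Define $\varphi(\theta)=\frac1{d'}\sum_{l\le d'}\sin(2\omega\sqrt{d'}\,\theta_l)$. This function is $2\omega$-Lipschitz and vanishes at zero, and $\|\nabla f\|^2=A^2(1-\varphi)/2$. Hence

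$$\|\nabla F\|\ge A(1-\varphi)/1600.\tag{7}$$

In a group, $Y=(M\nabla f,\mathbf Z)$, where $\mathbb EM=\Lambda$. The vector $\mathbf Z\in\mathbb R^2$ is independent of $M$, and its two coordinates are independent and satisfy (6). For $y>0$,

$$\mathbb E\min\Big\{1,\frac y{\|\mathbf Z\|}\Big\}\le\int_0^1\min\Big\{1,\frac{(y/t+2)^2}\Lambda\Big\}dt\le\frac8\Lambda+\frac{3y}{\sqrt\Lambda}.$$

The first $d'$ coordinates of $u_k/C$ thus have expected norm at most $8/\Lambda+3A\sqrt\Lambda$, and also at most one. Since $A\ge\rho^{3/4}/2$ and $\rho_0$ is small, this expected norm is at most $u:=\min\{1,A/\sqrt\rho\}$. Our choice of $A$ gives $uA\le h/4$.

The privacy noise has variance $\eta^2V_0/d$ in each coordinate. Averaging over it multiplies $\varphi$ by

$$r=e^{-2\omega^2\eta^2V_0d'/d}\le e^{-\omega^2\eta^2V_0}.$$

Therefore $|\mathbb E\varphi(\theta_{t+1})|\le r\big(|\mathbb E\varphi(\theta_t)|+2\omega\eta u\big)$. Using $r/(1-r)\le1/(\omega^2\eta^2V_0)$, we get for all $t\le T$

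$$|\mathbb E\varphi(\theta_t)|\le2u\min\Big\{\omega\eta T,\frac1{\omega\eta V_0}\Big\}\le\frac{2uA}h\le\frac12.$$

By (7), $\mathcal R_T\ge A/3200$.

*Case 2: $h<\rho$.* Now $\beta<4\rho$, so it suffices to prove $\mathcal R_T=\Omega(\rho^{3/4})$. All functions depend only on the first coordinate $x$.

Let $\ell=k^{-1/4}$, which is at most $1/14$ for small $\rho_0$. Let $\mathcal I_r=\{x:\operatorname{dist}(x,\mathbb Z)\le r\ell\}$. For $r=0,\dots,3$, let $e_r$ equal one on $\mathcal I_r$, vanish outside $\mathcal I_{r+1}$, and be linear in between. Then $\int_0^1e_r=(2r+1)\ell$. Define

$$b=\frac1{2k}\Big(1-\frac{e_3}{7\ell}\Big),\qquad B(x)=\int_0^x(1-e_2),\qquad\psi_l(y)=\big(1-k\operatorname{dist}(y-l/k,\mathbb Z)\big)_+.$$

The periodic function $b$ has mean zero, is 1-Lipschitz, and is at most $1/(2k)$. On $\mathcal I_3$,

$$-\frac1{14k\ell}\le b\le-\frac1{28k\ell}.\tag{8}$$

The functions $\psi_1,\dots,\psi_k$ sum to one and have mean $1/k$. At most two of them are nonzero at any point.

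For each $l\le k$, use $k_0$ hubs with

$$f_l(x)=\int_0^{B(x)}(\psi_l-1/k)+\int_0^xb.$$

These functions are bounded by one and 1-Lipschitz, and $\sum_lf_l'=kb$. Add a noise family with $\phi'=e_1$. Lemma A.3 applies with $\Phi'=\rho\Lambda b$. By (8), $\|\nabla F\|=\Omega(\rho^{3/4})$ on $\mathcal I_2$.

Let $v(x)$ be the mean of the first coordinate of $-u_1/C$. We bound this drift in two regions.

- *Outside $\mathcal I_2$.* The noise family has zero derivative, and $f_l'<0$ whenever $\psi_l(B(x))=0$. The at most $2k_0$ other hubs are all absent from a group with probability at least $0.9$. The group also contains a plain record and some hub of type $f_l$, except with probability at most $e^{-4S/5}+e^{-\Lambda}$. Its gradient is therefore negative with probability at least $3/4$, so $v\ge1/2$.
- *On $\mathcal I_2$.* Here $Y=Z-|b|M$, where $Z$ is symmetric and independent of $M$, and $\mathbb EM=\Lambda$. The presence of a plain record is independent of both. Hence $0\le v\le\Pr[|Z|\le|b|M]$. On $\mathcal I_1$, (6) and (8) give $v\le(|b|\Lambda+2)/\sqrt\Lambda\le\ell/60+13\ell^2\le\ell$.

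Let $\varphi$ be a periodic function with $\varphi'=1-e_0/\ell$. Its oscillation is at most one, and $\varphi'$ is $\ell^{-2}$-Lipschitz. The drift bounds give $\varphi'v\ge1/2$ outside $\mathcal I_2$ and $\varphi'v\ge-1$ on $\mathcal I_2$.

Each increment $x_{t+1}-x_t$ has conditional mean $\eta v(x_t)$ and second moment at most $\eta^2V$. Let $\Pi=\frac1T\sum_{t<T}\Pr[x_t\in\mathcal I_2]$. Summing Taylor's inequality for $\varphi$ gives

$$\frac12-\frac32\Pi\le\frac1T\sum_{t<T}\mathbb E[\varphi'(x_t)v(x_t)]\le\frac1{\eta T}+\frac{\eta V}{2\ell^2}\le\rho+\sqrt\rho\le\frac18.$$

Thus $\Pi\ge1/4$, and $\mathcal R_T=\Omega(\rho^{3/4})$. ∎

### A.3. Analysis of RNS

**Proof of Theorem 3.3.** Fix $i$ and condition on $i\in\mathcal G_k$. Put $t_0=-\log(1-p)\ge p$. The group and the clocks of anchor $i$ can be generated as follows. Draw independent standard exponentials $E_{i1},\dots,E_{iN}$, and let

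$$\mathcal G_k=\{i\}\cup\{j:E_{ij}\le t_0\}.$$

Indeed, each $j\ne i$ is then included with probability $p$, and its clock has the conditional law used in (4).

Let $J^*$ minimize $E_{ij}/P_{ij}$ over the whole dataset. For $t\ge0$,

$$\Pr[J^*=j,\ E_{ij}>t]=\int_t^\infty e^{-x}e^{-x(1-P_{ij})/P_{ij}}dx=P_{ij}e^{-t/P_{ij}}.$$

Taking $t=0$ shows that $J^*$ has law $P_{i\cdot}$. We have $J_i=J^*$ whenever $J^*\in\mathcal G_k$, so

$$\Pr[J_i\ne J^*]\le\sum_{j\ne i}P_{ij}e^{-p/P_{ij}}.$$

The claim follows from (2) and $\mathbb EX_k/S=\frac1N\sum_i\mathbb E[v_{iJ_i}\mid i\in\mathcal G_k]$. ∎

**Proof of Theorem 3.4.** The group size $M$ is binomial with mean $S$. Since $x_+\le e^x$,

$$\mathbb E(M-3S)_+\le e^{(e-1)S-3S}\le e^{-S}.\tag{9}$$

Clipping changes $X_k$ by at most $a(M-3S)_+$. With Theorem 3.3 and $S,\chi\ge1$, this gives

$$\|\mathbb Eu_k/S-\nabla F\|\le b:=2ae^{-S/\chi}.$$

Lemma A.1 and Jensen's inequality yield $\mathcal R_T^2-b\mathcal R_T\le C\beta/S=3a\beta$. Hence $\mathcal R_T\le b+\sqrt{3a\beta}$. ∎

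**Proof of Theorem 3.5.** We first show that $\bar X_k$ is $L|\mathcal G_k|$-Lipschitz. Empty and singleton groups contribute zero, so fix a larger group and an anchor $i$. The distribution function $H_j$ of $E_{ij}$ is concave on $[0,\infty)$ and vanishes at zero. Thus $H_j(cx)\ge cH_j(x)$ for $c\in[0,1]$. The probability that $j$ wins is

$$\omega_j(\theta)=\mathbb E\,H_j\Big(\min_{l\in\mathcal G_k\setminus\{j\}}E_{il}\,e^{(s_{ij}-s_{il})/\tau}\Big).$$

If $\|\theta-\theta'\|=\Delta$, each exponent changes by at most $a\Delta$. Hence $\omega_j(\theta')\ge e^{-a\Delta}\omega_j(\theta)$, and the two laws have total variation distance at most $a\Delta$. By (2), the change of weights moves $\sum_j\omega_jv_{ij}$ by at most $a^2\Delta$. The change of the $v_{ij}$ adds at most $2G_2\Delta/\tau$. This proves the Lipschitz bound, and the case $p=1$ shows that $F$ is $L$-smooth.

If $\beta>a$, the convergence bound is trivial. Assume $\beta\le a$, so that $\gamma V=(\beta/a)^{4/3}$. The vector being clipped has norm at most $(L\lambda+\gamma a)M=2\gamma aM$. By (9), clipping changes its mean by at most $2\gamma ae^{-S}$.

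Let $\mu(\theta)=\mathbb E\bar X_k(\theta)/S$ and $D_t=y_t-\mu(\theta_t)$. Then $\|D_{-1}\|\le a$ and

$$D_t=(1-\gamma)D_{t-1}+b_t+m_t.$$

Here $\|b_t\|\le2\gamma ae^{-S}$, and the $m_t$ are martingale differences with $\mathbb E\|m_t\|^2\le C^2V/S^2=36\gamma^2a^2V$. Unrolling the recursion and applying Theorem 3.3 gives

$$\mathbb E\|y_t-\nabla F(\theta_t)\|\le a(1-\gamma)^{t+1}+6a\sqrt{\gamma V}+3ae^{-S/\chi}.$$

For all vectors $g,y$ we have $\langle g,\mathsf n(y)\rangle\ge\|g\|-2\|g-y\|$. Summing the smoothness inequality therefore gives

$$\mathcal R_T\le\frac{LF_0}{a\gamma T}+\frac{2a}{\gamma T}+\frac{a\gamma}2+12a\sqrt{\gamma V}+6ae^{-S/\chi}.$$

Since $LF_0\ge a^2$, the first two terms total at most $3\beta^2/(2a\gamma V)=\frac32a^{1/3}\beta^{2/3}$. The next two total at most $\frac{25}2a^{1/3}\beta^{2/3}$. ∎

### A.4. Privacy and End-to-End Bounds

**Proof of Theorem 3.6.** Fix the earlier noisy updates and two adjacent datasets. Draw group assignments and the variables $U_{ij}$ for the larger dataset, and share them between the two executions. Given these draws, adding a record to the batch changes only one $u_k$. The sum of the $u_k$ thus has sensitivity at most $2C$.

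By [20, Theorem 4], a function of sensitivity $2C$, applied to a Poisson sample of rate $q$ and perturbed by $\mathcal N(0,4C^2\sigma^2\mathbb I_d)$, is $(\alpha,\varepsilon_{\rm SGM}(\alpha;q,\sigma))$-RDP. Averaging over the shared draws preserves the bound, because the exponentiated Rényi divergence is jointly convex. Composition over $T$ steps completes the proof. ∎

**Proof of Corollary 4.1.** Take $q=1$ and $\sigma=2\sqrt{T\log(1/\delta)}/\epsilon$. Each method is $(\alpha,T\alpha/(2\sigma^2))$-RDP, and $\alpha=1+2\log(1/\delta)/\epsilon$ gives $(\epsilon,\delta)$-DP.

Let $S^*=\chi z^{-1/2}$ for BGC and $S^*=\chi\log(1/z)$ for RNS. In both cases $1\le S^*\le1/\Gamma\le N$. Choose $K=\lfloor N/S^*\rfloor$, so that $S\in[S^*,2S^*]$. Choose $T$ large enough that $K\le2\sigma\sqrt d$. Then $\beta\le8aS\Gamma$, and substitution into the three theorems gives the stated rates. ∎

**Proof of Theorem 4.2.** We combine Lemma A.3 with the fingerprinting argument of [21]. For $z\in[-1,1]^d$, put

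$$f_z(\theta)=\frac1{2d}\sum_l\big(z_l\sin(\sqrt d\,\theta_l)+\cos(\sqrt d\,\theta_l)\big).$$

This function is bounded by one, 1-Lipschitz and 1-smooth. The construction in Lemma A.3 gives fixed encoders for plain records and for hubs labeled by $z\in\{\pm1\}^d$. Their similarities are $2\tau$-smooth.

Set

$$m=\min\{\lfloor\sqrt d/15\rfloor,\lfloor N/\chi\rfloor\},\qquad r=\min\{\lfloor1/(2\epsilon)\rfloor,\lfloor N/(\chi m)\rfloor\},\qquad n=mr.$$

Then $n\le N/\chi$ and $n=\Omega(\min\{\sqrt d/\epsilon,N/\chi\})$. Draw $\mu$ uniformly from $[-1,1]^d$. Draw $z_1,\dots,z_m\in\{\pm1\}^d$ independently, with independent coordinates and mean $\mu$. The dataset has $r$ hubs for each $z_i$ and $N-n$ plain records. Write $\bar z$ for the average of the $z_i$.

*Decoding.* Let $t_l=\sqrt d\,\hat\theta_l$. Let $\hat z_l$ be $\tan t_l$ truncated to $[-1,1]$, or zero where the tangent is undefined. Then

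$$|\hat z_l-\bar z_l|\le4\,|\bar z_l\cos t_l-\sin t_l|.$$

If $|\cos t_l|\ge1/3$, this follows by dividing by $|\cos t_l|$. Otherwise the right side exceeds two. Since $\Phi=(\chi n/N)f_{\bar z}$, Lemma A.3 gives

$$\|\nabla F(\hat\theta)\|\ge\frac{\chi n}{80Nd}\,\|\hat z-\bar z\|_1.\tag{10}$$

*Correlation.* Put $Y_i=\langle\hat z,z_i-\mu\rangle$. Differentiating the likelihood gives

$$\mathbb E\Big[\hat z_l\sum_i(z_{il}-\mu_l)\,\Big|\,\mu\Big]=(1-\mu_l^2)\,\partial_{\mu_l}\mathbb E[\hat z_l\mid\mu].$$

Integrating by parts and using $\mathbb E[\mu_l\bar z_l]=1/3$, we obtain

$$\sum_i\mathbb EY_i=2\,\mathbb E\langle\mu,\hat z\rangle\ge\frac{2d}3-2\,\mathbb E\|\hat z-\bar z\|_1.$$

*Privacy.* Replacing $z_i$ takes $2r\le1/\epsilon$ additions and removals. By group privacy, $\hat z$ is $(1,\delta')$-DP under this replacement, with $\delta'=2re\delta\le1/\sqrt d$.

Let $Y_i'=\langle\hat z',z_i-\mu\rangle$, where $\hat z'$ is computed after resampling $z_i$ given $\mu$. Conditional independence gives $\mathbb E|Y_i'|\le\sqrt d$. Since $|Y_i|\le2d$, integrating the DP inequality for the events $\{Y_i>t\}$ over $0\le t\le2d$ gives

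$$\mathbb EY_i\le e\sqrt d+2d\delta'\le5\sqrt d.$$

Thus $\sum_i\mathbb EY_i\le d/3$, and so $\mathbb E\|\hat z-\bar z\|_1\ge d/6$. By (10), some dataset has $\mathbb E\|\nabla F(\hat\theta)\|\ge\chi n/(480N)$, which is the claimed bound. ∎
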